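# Unsupervised Transfer Classification: Instance-Optimal Rates for Arbitrarily Dependent Auxiliary Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a target class can be learned from the labels of $K$ auxiliary classes, given only its prior and its conditional probability in each auxiliary class. Yang et al. (KDD 2010) proved that a generalized maximum entropy model is consistent in this setting. We show that the best attainable error is governed by a convex program, which we call the **transfer cost**. A single-pass estimator adapts to this cost without knowing how the auxiliary classes depend on one another. It needs no sparsity, eigenvalue or minimum-frequency condition, and $K$ may far exceed the sample size. For failure probabilities $\delta\le 1/K$, we prove a matching local minimax lower bound at every label distribution whose target posterior is bounded away from 0 and 1. For constant $\delta$, our bound can lose a factor $\sqrt{\ln K}$, and we prove that no estimator avoids this loss.

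**Keywords:** Unsupervised Transfer Classification, Generalized Maximum Entropy, Local Minimax Rates

## 1. INTRODUCTION

Transfer learning uses what is known about some classes to reduce the labeling needed for another. Yang, Jin, Jain, Zhou and Tong [20] took this idea to its limit with *unsupervised transfer classification*, in which the target class has no labels at all. The learner receives

- $n$ examples labeled with respect to $K$ *auxiliary classes*, which may overlap, and
- *class information*, namely the probability of the target class in the population and within each auxiliary class.

Yang et al. estimate the class means of the features by regression and insert them into a generalized maximum entropy model. Their main theorem says that this model converges to the one built from the true class means. It rests on an error bound whose leading term has order

$$
\frac{R_\infty\,\kappa^{3/2}}{\rho\sqrt{\sigma_{\min}}}\sqrt{\frac{Kd}{n}\ln\frac{Kd}{\delta}} .\tag{1}
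$$

Here $R_\infty$ bounds each of the $d$ features and $\rho$ is the smallest auxiliary prior. The numbers $\sigma_{\min}$ and $\kappa$ are the smallest eigenvalue and the condition number of $\mathbf W^\top\mathbf W$, where $\mathbf W$ is the $K\times2$ matrix of conditional probabilities.

A single rare tag makes (1) vacuous. The bound also ignores the dependence among the auxiliary classes, which can change the optimal error by an unbounded factor. Exploiting this dependence is difficult, because it must be learned from a sample that may be much smaller than $K$. Our contributions are the following.

- We define the transfer cost and give an estimator whose error is bounded by it under arbitrary dependence. The bound carries over to the classification model (Theorems 1 and 2).
- We prove lower bounds at each individual label distribution. They match the upper bound under the conditions stated in Section 3.4 (Theorem 3).
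- We show that the remaining dependence on $\ln K$ is necessary (Theorem 4).
- We show that, up to a universal constant, our bound is always smaller than (1) by a factor $\kappa^{3/2}/\sqrt\rho$. The estimator of [20] itself can be suboptimal by a factor of order $K$.

Section 2 discusses earlier work. Section 3 presents the estimator and the theorems, Section 4 compares them with [20], and Section 5 concludes. The proofs are in the appendix.

## 2. RELATED WORK

**Label Proportions and Noisy Labels** Quadrianto et al. [13] and Patrini et al. [12] learn from bags with known class proportions by estimating a mean operator. The bounds of [13] already apply to kernel features. Scott and Zhang [14] optimize the weights of independent pairs of bags, and Lu et al. [11] learn from several separately drawn unlabeled sets. Hanada and Futami [9] take convex combinations of corrected labels and find the minimum-variance weights for conditionally independent annotators. In our setting the bags overlap in an unknown way, and good weights may have to cancel noise shared between classes.

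**Moment Conditions** Each auxiliary class supplies one moment condition, so the asymptotic theory for fixed $K$ is that of the generalized method of moments [10, 6]. Belloni et al. [5] allow more instruments than examples, with an observed regressor and an approximately sparse first stage. Our final step is a split-sample instrumental variable estimate [1]. The closest antecedent of the transfer cost is due to Armstrong and Kolesár [2]. They show that trading variance against the $\ell_1$ norm of the weights is asymptotically near-optimal for a fixed set of *misspecified* moments. In our problem every moment holds exactly, and the $\ell_1$ term is forced by the finite sample. We know of no earlier finite-sample, instance-wise characterization for this problem.

**Proof Techniques** We learn the weights with the $p$-norm algorithm [8]. Its analysis uses the self-bounding argument of [17] and the observation, used for example in [19], that mirror descent iterates stay in a ball determined by the comparator. Our lower bound combines the modulus-of-continuity method [7] with the idea of hiding mass in an unobserved event [3]. The new steps are to show that the errors in the class frequencies are controlled by the transfer cost itself, and to construct alternatives that preserve all the class information exactly.

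## 3. OPTIMAL UNSUPERVISED TRANSFER CLASSIFICATION

We first define the problem and the transfer cost. We then give the estimator and its analysis.

### 3.1 Problem Definition

Let $Y\in\{0,1\}$ be the target label and $Z\in\{0,1\}^K$ the auxiliary labels. Let $f(X)\in\mathbb R^d$ be a feature vector with $\|f(X)\|_2\le R$. We observe $n$ independent copies of $(X,Z)$, and we know

$$p=\Pr(Y=1),\qquad w_k=\Pr(Y=1\mid Z_k=1).$$

The frequencies $q_k=\Pr(Z_k=1)>0$ are unknown. Put $b_k=w_k-p$ and $c_k=q_kb_k=\mathrm{Cov}(Y,Z_k)$, and assume $b\ne0$. Write

$$\mu_y=\mathrm E[f(X)\mid Y=y],\quad \mu=\mathrm Ef(X),\quad \Delta=\mu_1-\mu_0,\quad U=(\mu_1,\mu_0)^\top .$$

We need only the following consequence of the assumption made in [20].

**Assumption A1.** *For every $k$, $\mathrm E[f(X)\mid Z_k=1]=w_k\mu_1+(1-w_k)\mu_0$. Equivalently, $\mathrm{Cov}(Z_k,f(X))=c_k\Delta$.*

The optimal model $\lambda^*$ of [20] minimizes

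$$
\frac1n\sum_{i=1}^n\ln\left(e^{\lambda_1^\top f(X_i)}+e^{\lambda_0^\top f(X_i)}\right)-p\lambda_1^\top\mu_1-(1-p)\lambda_0^\top\mu_0+\frac\gamma2\|\lambda\|_2^2\tag{2}
$$

over $\lambda=(\lambda_1,\lambda_0)\in\mathbb R_+^{2d}$, where $\gamma>0$. Let $\lambda^\infty$ be the minimizer when the average in (2) is replaced by its expectation.

For a failure probability $\delta\in(0,1)$, set

$$\ell=\ln(12/\delta),\qquad L=\ln(12K/\delta),\qquad t=\sqrt{\ell/n},\qquad s=\sqrt{L/n}.$$

The letter $C$ denotes a universal constant that may change from line to line.

### 3.2 The Transfer Cost

For weights $a\in\mathbb R^K$, let

$$S_a=\sum_ka_kZ_k,\qquad T_a=\sum_ka_kb_kZ_k,\qquad \sigma(a)^2=\mathrm{Var}\,S_a+\mathrm{Var}\,T_a .$$

Under A1,

$$\mathrm{Cov}(S_a,f(X))=(c^\top a)\,\Delta,\qquad \mathrm ET_a=c^\top a.\tag{3}$$

Thus every $a$ with $c^\top a\neq0$ expresses $\Delta$ as a ratio of observable quantities. For $u>0$, the **transfer cost** is

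$$V(u)=\min\{\sigma(a)+u\|a\|_1:\ c^\top a=1\}.\tag{4}$$

The first term measures sampling noise. The second measures the possible influence of label patterns too rare to appear in the sample. The cost depends only on the law $Q$ of $(Y,Z)$. For $u\le u'$ and every $k$,

$$
\max\Big\{2,\frac u{\|c\|_\infty}\Big\}\le V(u)\le V(u')\le\frac{u'}uV(u),\qquad V(u)|c_k|\le\sqrt{2q_k}+u .\tag{5}
$$

The first inequality holds because $c^\top a=\mathrm{Cov}(Y,S_a)\le\sigma(a)/2$ and $c^\top a\le\|c\|_\infty\|a\|_1$. The last follows by putting all the weight on class $k$. The rate that we will show to be optimal is

$$r=r(Q)=\min\{1,\ tV(t)\}.$$

### 3.3 Estimating the Class Means

Let $m=\lfloor n/5\rfloor$, $A=2\cdot10^4$ and $\psi(a)=\frac{AL}2\|a\|_{1+1/L}^2$. Let $D(a,a')=\psi(a)-\psi(a')-\nabla\psi(a')^\top(a-a')$. In a pair of examples, a prime marks the second member.

**Algorithm 1**

1. Compute the frequencies $\widehat q_k$ on the first $m$ examples. Put $\widehat c_k=b_k\widehat q_k$ and $\mathcal A=\{a:\widehat c^\top a=1\}$.
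2. Start from $a^1=\arg\min_{\mathcal A}\psi$. For the $i$th of the next $m$ pairs, set
$$\phi_i(a)=\tfrac12(S_a-S_a')^2+\tfrac12(T_a-T_a')^2,\qquad a^{i+1}=\arg\min_{a\in\mathcal A}\ \nabla\phi_i(a^i)^\top a+D(a,a^i).$$
Let $\widehat a=\frac1m\sum_{i=1}^ma^i$.
3. On $m$ further pairs, let $\widehat G$ be the average of $\frac12(S_{\widehat a}-S'_{\widehat a})(f(X)-f(X'))$ and $\widehat T$ the average of $T_{\widehat a}$. Let $\widehat\Delta$ be the projection of $\widehat G/\widehat T$ onto the ball of radius $2R$. If any step is undefined, put $\widehat\Delta=0$.
4. Let $\widehat\mu$ be the mean of all $n$ feature vectors. Output $\widehat U$ with rows $\widehat\mu_1=\widehat\mu+(1-p)\widehat\Delta$ and $\widehat\mu_0=\widehat\mu-p\widehat\Delta$.

The learned model $\widehat\lambda$ minimizes (2) with $\widehat U$ in place of $U$.

### 3.4 Consistency and Optimality Analysis

We begin with the error in the class means. Put $C_0=6A$.

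**THEOREM 1.** *Assume A1. If $sV(s)\le1/C_0$, then with probability at least $1-\delta$,*

$$\|\widehat U-U\|_F\le CR\,t\,V(s).$$

*With no condition on the sample size, $\|\widehat U-U\|_F\le CR\min\{1,sV(s)\}$ with probability at least $1-\delta$.*

Appendix A gives the proof. The next theorem passes from the class means to the model.

**THEOREM 2.** *Assume A1 and $sV(s)\le1/C_0$. With probability at least $1-\delta$,*

$$\max\{\|\widehat\lambda-\lambda^*\|_2,\ \|\widehat\lambda-\lambda^\infty\|_2\}\le\frac{CR\,t}{\gamma}\big(1+p(1-p)V(s)\big).$$

Appendix B gives the proof. For a fixed problem, taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma gives the almost sure consistency of [20, Theorem 4] for our model, with an explicit rate.

We turn to lower bounds. For a label law $Q$, let $\mathcal N(Q)$ be the set of laws of $(X,Y,Z)$ such that

- $X$ and $Z_k$ are independent given $Y$, for each $k$,
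- the class information is exactly that of $Q$, and
- the rate $r$ is at most $2r(Q)$.

These laws satisfy the original assumption of [20]. Let $\eta(z)=Q(Y=1\mid Z=z)$ on the support of $Z$, and put

$$\beta=\min_z\min\{\eta(z),1-\eta(z)\},\qquad \omega=\min_k\min\{p,1-p,w_k,1-w_k\}.$$

Since $p$ and the $w_k$ are averages of $\eta$, we have $\omega\ge\beta$. Let $r_0$ be defined like $r$, but with $\mathrm{Var}\,T_a$ omitted from $\sigma(a)^2$.

**THEOREM 3.** *Let $\delta\le1/5$, $n\ge\ell$, $X\in\{-1,1\}$ and $f(X)=RX$. Given $Q$, define $\theta$ in either of the following ways.*

*(a) For any $Q$, let $\theta=10^{-3}\omega^3\,r\max\{\sqrt\beta,r\}$.*

*(b) If $\eta\le1/4$ and $Q(Z_k=1\mid Y=1)\le1/2$ for all $k$, let $\theta=r_0/2000$.*

*For every estimator $\widetilde U$, there is a law in $\mathcal N(Q)$ under which the event $\|\widetilde U-U\|_F\ge R\theta/6$ has probability greater than $\delta$. The same holds for every estimator $\widetilde\lambda$ and the event*

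$$\|\widetilde\lambda-\lambda^\infty\|_2\ge\frac{p(1-p)R\,\theta}{4\gamma+R^2}.$$

Appendix C gives the proof. Suppose in addition that $\delta\le1/K$. Then $L\le2\ell$, so $sV(s)\le2tV(t)$ by (5), and Algorithm 1 has error at most $CR\,r(Q)$ throughout $\mathcal N(Q)$. This has three consequences.

- **Optimal rate.** If $\beta$ is bounded below, the minimax error over $\mathcal N(Q)$ is $\Theta(R\,r(Q))$. The bound of Theorem 2 for $\lambda^\infty$ is then also tight when $\gamma\ge R^2$. This case includes every joint law of the auxiliary classes. Indeed, flipping $Y$ with probability $1/4$ gives $\beta\ge1/4$, halves $b$, and changes $V$ by a factor of at most 2.
- **A criterion for consistency.** Consider any sequence of problems, with $K$ and $Q$ depending on $n$, in which $\omega$ is bounded below. The minimax error divided by $R$ tends to zero if and only if $r\to0$.
- **Rare targets.** Part (b) has no loss as $p\to0$. It matches the upper bound whenever $\mathrm{Var}\,T_a\le C\,\mathrm{Var}\,S_a$ for all $a$. Since $|b_k|\le1$, this holds if the correlation matrix of $Z$ has a bounded condition number.

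For constant $\delta$, the first bound of Theorem 1 contains $V(s)$, which can exceed $V(t)$ by a factor of order $\sqrt{\ln K}$. Our last theorem shows that this factor cannot be reduced.

**THEOREM 4.** *Let $\delta=1/5$, $K\ge C$ and $n\ge C\ln^2K$. There is a finite family of laws, each with $X$ independent of $Z$ given $Y$, with $p=1/2$, all $w_k=3/4$ and $sV(s)\le1/C_0$, such that every estimator satisfies*

$$\|\widetilde U-U\|_F\ge C^{-1}R\sqrt{\ln K}\;tV(t)$$

*with probability greater than $\delta$ under one of these laws.*

Appendix D gives the proof.

### 3.5 Implementation Issues

**Computing the Weights** With $\psi^*$ the convex conjugate of $\psi$, the update is
$$a^{i+1}=\nabla\psi^*\big(\nabla\psi(a^i)-\nabla\phi_i(a^i)+\nu\widehat c\big).$$
The quantity $\widehat c^\top a^{i+1}$ is monotone in the scalar $\nu$, so the constraint can be met by bisection at cost $O(K)$ per evaluation. No $K\times K$ matrix is formed.

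**Relaxing Assumption A1** Suppose only that $\|\mathrm{Cov}(Z_k,f(X))-c_k\Delta\|_2\le\epsilon R$ for all $k$. Steps 1 and 2 are unaffected, and the mean of $\widehat G$ moves by at most $\epsilon R\|\widehat a\|_1$. By Lemma 2 below, the first bound of Theorem 1 then holds with the additional term $18\epsilon RV(s)/s$.

## 4. COMPARISON WITH THE REGRESSION ESTIMATOR

### 4.1 Comparison of the Bounds

The rows of $\mathbf W$ are $(w_k,1-w_k)$, so $\mathbf W(1-p,-p)^\top=b$. Hence $\sigma_{\min}\le2K\|b\|_\infty^2$. The sample size condition of [20, Theorem 2] implies $s^2\le\rho$. The last inequality of (5), applied to the largest $|b_k|$, then gives

$$V(s)\le4\sqrt{K/(\rho\,\sigma_{\min})}.$$

We may take $R=\sqrt d\,R_\infty$. Even the weaker bound in Theorem 1 is therefore at most $C\sqrt\rho\,\kappa^{-3/2}$ times the bound of [20].

### 4.2 Comparison of the Estimators

Row $k$ of $\mathbf WU$ is $\mu+b_k\Delta$. The constrained regression of [20] therefore returns

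$$\widetilde\Delta=\sum_kb_k(\bar f_k-\widehat\mu)\big/\|b\|_2^2,$$

where $\bar f_k$ is the sample mean of the features in class $k$. It ignores classes with $b_k=0$, and this can be costly.

Let $Y$ and $Z_1$ be independent fair bits. Let $\varepsilon\le1/2$ and $K=1+\lceil1/\varepsilon\rceil$. Independently for each $k\ge2$, let $Z_k$ copy $Y$ with probability $\varepsilon$ and copy $Z_1$ otherwise. Then $b_1=0$, while $b_k=\varepsilon/2$ and $c_k=\varepsilon/4$ for $k\ge2$.

Let $\bar Z$ be the average of $Z_2,\dots,Z_K$. The weights with $S_a=4(\bar Z-Z_1)/\varepsilon$ satisfy

$$c^\top a=1,\qquad \mathrm ES_a^2\le\frac8{\varepsilon^2}\Big(\varepsilon^2+\frac\varepsilon{K-1}\Big)\le16,\qquad T_a=2\bar Z .$$

Together with (5), this gives $4u/\varepsilon\le V(u)\le5+8u/\varepsilon$. There are three regimes.

- For $\ell\le n\le4\ell/\varepsilon$, we have $r=1$. By Theorem 3(a), every estimator has error of order $R$ somewhere in $\mathcal N(Q)$, although weights of bounded variance exist.
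- For $n\ge CL/\varepsilon$, Algorithm 1 has error at most $CR\big(\sqrt{\ell/n}+\sqrt{\ell L}/(n\varepsilon)\big)$.
- For $n\ge CL/\varepsilon^2$, this is the fully supervised rate $CR\sqrt{\ell/n}$.

Now let $f(X)=\pm R$ be a fair sign independent of all labels. Then $\sqrt n\,\widetilde\Delta$ has limiting standard deviation $4R\sqrt{\mathrm{Var}\,\bar Z}/\varepsilon$. This is at least $R/\varepsilon$, because $\mathrm E[\bar Z\mid Z_1]=(1-\varepsilon)Z_1+\varepsilon/2$. The regression estimator thus loses a factor of order $K$.

## 5. CONCLUSIONS

We have strengthened the consistency theorem for unsupervised transfer classification to a finite-sample rate that adapts to the joint law of the labels, with matching lower bounds. The results are theoretical, and the constants have not been optimized. The sharp dependence on $\omega$ and $\beta$ in Theorem 3(a) remains open, as does the sharp dependence of the model error on small $\gamma$.

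## APPENDIX

## A. PROOF OF THEOREM 1

We use two standard inequalities. First, let $\xi_i$ be i.i.d. vectors in a Hilbert space with $\|\xi_i\|\le B$ and $\mathrm E\|\xi_i\|^2\le v^2$. By [16, Lemma 2], with probability at least $1-2e^{-x}$,

$$\Big\|\frac1m\sum_{i=1}^m\xi_i-\mathrm E\xi_1\Big\|\le v\sqrt{\frac{2x}m}+\frac{2Bx}m.\tag{6}$$

Second, let $\xi_i\in[0,B]$ be adapted, with conditional means $\bar\xi_i$. Each of

$$\sum\xi_i\le2\sum\bar\xi_i+Bx,\qquad\sum\bar\xi_i\le2\sum\xi_i+2Bx\tag{7}$$

holds with probability at least $1-e^{-x}$. This follows from Markov's inequality for the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

**Lemma 1.** *Suppose that $uV(u)\le1$ and $|\widetilde q_k-q_k|\le(u\sqrt{q_k}+u^2)/100$ for all $k$. Then $\widetilde c_k=b_k\widetilde q_k$ satisfies $\|\widetilde c-c\|_\infty\le u/(20V(u))$.*

PROOF. If $\sqrt{q_k}\ge u$, then (5) gives $|b_k|\sqrt{q_k}\le2.5/V(u)$. Hence $|\widetilde c_k-c_k|\le u|b_k|\sqrt{q_k}/50\le u/(20V(u))$. Otherwise, $|\widetilde c_k-c_k|\le u^2/50\le u/(50V(u))$. □

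Assume $sV(s)\le1/C_0$. Since $V(s)\ge2$, this forces $n\ge24$, so $m\ge n/6$. Put $u=\sqrt{AL/m}$ and $V=V(u)$. Then $s\le u\le\sqrt{C_0}\,s$, and (5) gives $V\le\sqrt{C_0}\,V(s)$ and $uV\le1$.

**Lemma 2.** *With probability at least $1-4e^{-\ell}$,*

$$\sigma(\widehat a)\le3V,\qquad u\|\widehat a\|_1\le9V,\qquad c^\top\widehat a\ge0.55 .$$

PROOF. By (6) with $x=L$ and a union bound, $\widehat q$ satisfies the hypothesis of Lemma 1 except with probability $2Ke^{-L}=2e^{-\ell}$. Condition on such a $\widehat q$. If $a^*$ attains $V$, then $|\widehat c^\top a^*-1|\le1/20$. Hence $a^\circ=a^*/\widehat c^\top a^*$ lies in $\mathcal A$, and

$$N:=\sigma(a^\circ)+u\|a^\circ\|_1\le V/0.95 .$$

Write $\|\cdot\|$ for the $\ell_{1+1/L}$ norm. Since $L\ge\ln K$, we have $\|a\|\le\|a\|_1\le e\|a\|$. The function $\frac12\|\cdot\|^2$ is $(1/L)$-strongly convex for $\|\cdot\|$ [15], so $\psi$ is $(A/e^2)$-strongly convex for $\|\cdot\|_1$.

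The losses satisfy

$$0\le\phi_i(a)\le\|a\|_1^2,\qquad \mathrm E\phi_i(a)=\sigma(a)^2,\qquad \|\nabla\phi_i(a)\|_\infty^2\le\big(|S_a-S_a'|+|T_a-T_a'|\big)^2\le4\phi_i(a).$$

The one-step inequality for mirror descent [4] states that

$$\phi_i(a^i)-\phi_i(a^\circ)\le D(a^\circ,a^i)-D(a^\circ,a^{i+1})+\frac{e^2}{2A}\|\nabla\phi_i(a^i)\|_\infty^2 .$$

Its last term is at most $\phi_i(a^i)/2$. Also $D(a^\circ,a^1)\le\psi(a^\circ)$, because $a^1$ minimizes $\psi$ on $\mathcal A$. Sum over $i$, and apply the first part of (7) to $\sum_{i\le m}\phi_i(a^\circ)$. Except with probability $e^{-L}$, for all $0\le j\le m$,

$$
\frac12\sum_{i\le j}\phi_i(a^i)+D(a^\circ,a^{j+1})\le2m\sigma(a^\circ)^2+\Big(L+\frac{AL}2\Big)\|a^\circ\|_1^2\le2mN^2.\tag{8}
$$

We have $\nabla\psi(a)^\top a=2\psi(a)$, and the dual norm of $\nabla\psi(a)$ is $AL\|a\|$. Therefore

$$D(a^\circ,a)\ge\frac{mu^2}2\big(\|a\|-\|a^\circ\|\big)^2 .$$

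By (8), every iterate satisfies $u\|a^i\|\le3N$, and so $u\|a^i\|_1\le3eN\le9V$. The same bound holds for $\widehat a$. Since $\widehat c^\top\widehat a=1$, Lemma 1 gives $c^\top\widehat a\ge1-9/20$.

Finally, apply the second part of (7) to $\xi_i=\phi_i(a^i)\mathbf 1\{u\|a^i\|_1\le9V\}$, with $B=81V^2/u^2$ and $x=L$. On the event (8), all the indicators equal one. Except with a further probability $e^{-L}$,

$$\sum_{i=1}^m\sigma(a^i)^2\le8mN^2+162mV^2/A\le9mV^2 .$$

Convexity gives $\sigma(\widehat a)\le3V$. □

To prove the theorem, condition on the event of Lemma 2 and put $\tau=\sqrt{\ell/m}\le u/100$. The summands of $\widehat G$ have norm at most $9RV/u$ and second moment at most $18R^2V^2$. The centered summands of $\widehat T$ are bounded by $9V/u$ and have variance at most $9V^2$. By (3) and (6), except with probability $4e^{-\ell}$,

$$\|\widehat G-(c^\top\widehat a)\Delta\|_2\le7R\tau V,\qquad|\widehat T-c^\top\widehat a|\le5\tau V\le0.05 .$$

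Thus $\widehat T\ge1/2$. Since $\|\Delta\|_2\le2R$, the projection does not increase the error, and

$$\|\widehat\Delta-\Delta\|_2\le2\|\widehat G-\widehat T\Delta\|_2\le34R\tau V\le CRtV(s).\tag{9}$$

By (6), $\|\widehat\mu-\mu\|_2\le2Rt$ except with probability $2e^{-\ell}$. The total failure probability is at most $10e^{-\ell}<\delta$. The first claim follows from

$$\|\widehat U-U\|_F\le\sqrt2\,\|\widehat\mu-\mu\|_2+\|\widehat\Delta-\Delta\|_2 .$$

The right side never exceeds $7R$. Together with $t\le s$, this gives the second claim. □

## B. PROOF OF THEOREM 2

Let $\widehat F$ be the objective minimized by $\widehat\lambda$. Let $\lambda$ minimize another differentiable convex function $F$ on $\mathbb R^{2d}_+$. Strong convexity and the two first-order optimality conditions give

$$\gamma\|\lambda-\widehat\lambda\|_2^2\le\big(\nabla\widehat F(\lambda)-\nabla\widehat F(\widehat\lambda)\big)^\top(\lambda-\widehat\lambda)\le\big(\nabla\widehat F(\lambda)-\nabla F(\lambda)\big)^\top(\lambda-\widehat\lambda).$$

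For $\lambda=\lambda^*$, the last difference of gradients has norm at most

$$\|\widehat\mu-\mu\|_2+\sqrt2\,p(1-p)\|\widehat\Delta-\Delta\|_2 .$$

For $\lambda=\lambda^\infty$, it also contains the deviation of an average of $n$ i.i.d. vectors of norm at most $R$. By (6), this deviation is at most $2Rt$ except with probability $2e^{-\ell}$. Now use (9) and the bound on $\widehat\mu$. The total failure probability is at most $12e^{-\ell}=\delta$. □

## C. PROOF OF THEOREM 3

Unmarked expectations are taken under $Q$. We first extract a perturbation from the dual of (4).

**Lemma 3.** *Let $\alpha,\zeta>0$ and $\theta=\alpha r$. There are mean-zero functions $g,h$ of $Z$, with $|g|,|h|\le\zeta/2$ and $\mathrm E(g^2+h^2)\le\alpha^2t^2$, such that*

$$e_k:=\mathrm E[Z_kg]+b_k\mathrm E[Z_kh]-\theta c_k\quad\text{satisfies}\quad|e_k|\le(\alpha+8\alpha^2/\zeta)\,t^2 .$$

*If $\theta=\alpha r_0$ instead, the same holds with $h=0$.*

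PROOF. By homogeneity, $\theta c^\top a\le\alpha t\sigma(a)+\alpha t^2\|a\|_1$ for all $a$. The right side is the support function of the compact convex set

$$\Big\{\big(\mathrm E[Z_kg]+b_k\mathrm E[Z_kh]+v_k\big)_k:\ \mathrm Eg=\mathrm Eh=0,\ \mathrm E(g^2+h^2)\le\alpha^2t^2,\ \|v\|_\infty\le\alpha t^2\Big\}.$$

This set therefore contains $\theta c$. Replace the corresponding $g$ by $g\mathbf 1\{|g|\le\zeta/4\}$ minus its mean. This does not increase $\mathrm Eg^2$. It moves $g$ in $L_1$ by at most $2\mathrm E[|g|\mathbf 1\{|g|>\zeta/4\}]\le8\mathrm Eg^2/\zeta$. Do the same for $h$. For $r_0$, omit $h$ throughout. □

In each part we construct a law $P$ with label law $Q$, and a mixture $P'=(1-\pi)M+\pi N$ with $\pi\le t^2/100$. The component $M$ changes $\Delta$ while barely changing the observations. The rare component $N$ restores the constraints. For some $\alpha\le10^{-3}$, the laws will satisfy:

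1. $P$ and $P'$ have the same class information. Under both, $X$ and $Z_k$ are independent given $Y$.
2. Under both, $\mathrm EX=0$ and $\Delta\ge0$. The two values of $\Delta$ differ by at least $R\theta/2$.
3. The $Z$-marginal of $M$ is $(1-h)Q$, where $|h|\le1/4$ and $\mathrm Eh^2\le\alpha^2t^2$.
4. The $(X,Z)$-marginals satisfy $\chi^2(M\|P)\le2\alpha^2t^2$.

**Construction for (a).** We may assume $\omega>0$. Apply Lemma 3 with

$$\alpha=10^{-3}\omega^3\max\{\sqrt\beta,r\},\qquad\zeta=(1-\theta)\beta+\theta\omega,$$

and put $\pi=t^2/100$. Since $\max\{\beta,\theta\omega\}\le\zeta\le1/2$, we have $\alpha^2/\zeta\le10^{-3}\omega^2$. Hence $|e_k|\le\pi\omega^2$.

The function $\bar\eta=(1-\theta)\eta+\theta p$ takes values in $[\zeta,1-\zeta]$. So

$$M(Y=1,z)=Q(z)\,(\bar\eta+g-ph),\qquad M(Y=0,z)=Q(z)\,\big(1-\bar\eta-g-(1-p)h\big)$$

defines a probability law with prior $p$ and $Z$-marginal $(1-h)Q$. Moreover,

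$$\mathrm E_M[Z_k(Y-w_k)]=(1-\theta)c_k+\mathrm E[Z_kg]-b_k\big(q_k-\mathrm E[Z_kh]\big)=e_k .$$

Under $N$, let $Y$ have prior $p$ and let the $Z_k$ be independent given $Y$. Then

$$\mathrm E_N[Z_k(Y-w_k)]=p(1-w_k)N(Z_k=1\mid Y=1)-(1-p)w_kN(Z_k=1\mid Y=0)$$

can be given any value in $[-\omega^2,\omega^2]$. Choose the value $-(1-\pi)e_k/\pi$. Then $P'$ has the class information of $Q$.

Let $\mathrm E[X\mid Y,Z]$ equal $\frac{1-\theta}2(Y-p)$ under $P$, and $\frac12(Y-p)$ under $M$ and $N$. Properties 1–3 follow. Finally,

$$P(x,z)\ge Q(z)/4,\qquad M(x,z)-P(x,z)=\tfrac12Q(z)\,(xg/2-h).$$

Hence $\chi^2(M\|P)\le\mathrm E(g^2/2+2h^2)\le2\alpha^2t^2$, which is property 4.

**Construction for (b).** Put $\alpha=1/2000$, $h=0$ and $\pi=\min\{t^2,p\}/100$. If $t^2\le p$, take $g$ from Lemma 3 with $\zeta=1/4$. Otherwise take $g=0$, so that $|e_k|=\theta|c_k|\le\alpha p$. In both cases $|e_k|\le\pi/10$.

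Under $P$, let $X$ be a fair sign independent of the labels. Define $\nu\in[0,0.01]$ by $(1-\pi)\nu p=\pi(1/2-p)$. Under $M$, let $Z$ have its law under $Q$, let $M(Y=1\mid Z)=(1-\nu)\eta$, and let

$$\mathrm E_M[X\mid Y,Z]=\theta(Y-p)+(1-Y)\,\frac{(1-\nu)\big(g-\theta(\eta-p)\big)}{1-(1-\nu)\eta}.$$

This lies in $[-1,1]$ because $\eta\le1/4$ and $|g|\le1/8$.

Under $N$, let $Y$ be a fair bit and $\mathrm E_N[X\mid Y]=\theta(Y-p)$. Given $(X,Y)$, let the $Z_k$ be independent, with mean $v_k$ if $Y=1$ and mean $\frac12+v_k'(X+\theta p)$ if $Y=0$.

By the choice of $\nu$, the prior under $P'$ is $p$. Next,

$$\mathrm E_{P'}[Z_k(Y-w_k)]=-(1-\pi)\nu q_kw_k+\pi\Big(\frac{(1-w_k)v_k}2-\frac{w_k}4\Big).$$

This is nonpositive at $v_k=0$. Since $q_kw_k\le p/2$ and $w_k\le1/4$, it is at least $\pi(-\frac14+\frac38-\frac1{16})>0$ at $v_k=1$. Choose $v_k\in[0,1]$ to make it zero.

Put $X^\circ=X-\theta(Y-p)$. Under $P'$, the variables $YX^\circ$, $Z_kYX^\circ$ and $(1-Y)X^\circ$ have mean zero, while

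$$\mathrm E_{P'}[Z_k(1-Y)X^\circ]=(1-\pi)(1-\nu)e_k+\frac\pi2v_k'(1-\theta^2p^2).$$

This vanishes for some $|v_k'|\le1/4$, which is an admissible choice. Because $X$ is binary, these four identities show that $X$ and $Z_k$ are independent given $Y$, with $\mathrm E_{P'}[X\mid Y]=\theta(Y-p)$. Properties 1–3 follow. Finally, $\mathrm E_M[X\mid Z]=(1-\nu)g-\theta\nu p$ and $\nu p\le\pi$. Hence $\chi^2(M\|P)\le\alpha^2t^2+\theta^2\pi^2\le2\alpha^2t^2$.

**Both laws belong to $\mathcal N(Q)$.** It remains to bound the rate of $P'$, and we may assume $tV(t)\le1$. Primes now denote quantities under $P'$. Property 3 gives $|q_k'-q_k|\le\alpha t\sqrt{q_k}+\pi$. If $a$ attains $V(t)$, Lemma 1 gives $c'^\top a\ge0.95$. Centering $S_a$ and $T_a$ at their means under $Q$ gives

$$\sigma'(a)^2\le\tfrac54\sigma(a)^2+2\pi\|a\|_1^2 .$$

Hence $V'(t)\le1.15V(t)/0.95\le2V(t)$.

**Testing.** By property 4, the Hellinger affinity of the $(X,Z)$-marginals of $P$ and $P'$ is at least

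$$\sqrt{1-\pi}\,(1-\alpha^2t^2)\ge1-t^2/50\ge e^{-t^2/48}.$$

By Le Cam's inequality [18], the two error probabilities of any test sum to at least half the squared affinity of the $n$-fold products. This is at least $\frac12e^{-\ell/24}$, which exceeds $2\delta$ for $\delta\le1/5$. By property 2, the two values of $U$ are at distance at least $R\theta/(2\sqrt2)>R\theta/3$. This proves the claim for $\widetilde U$.

Since $X$ is a fair sign under both laws, the population version of (2) equals

$$\ln\Big(2\cosh\frac{R(\lambda_1-\lambda_0)}2\Big)-p(1-p)\Delta\,(\lambda_1-\lambda_0)+\frac\gamma2(\lambda_1^2+\lambda_0^2).$$

Its minimizer on $\mathbb R_+^2$ is $(x,0)$, where $\frac R2\tanh\frac{Rx}2+\gamma x=p(1-p)\Delta$. The left side is $(\gamma+R^2/4)$-Lipschitz in $x$. The two values of $\lambda^\infty$ are therefore at distance at least $2p(1-p)R\theta/(4\gamma+R^2)$. This proves the claim for $\widetilde\lambda$. □

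## D. PROOF OF THEOREM 4

We hide a few useful classes among many decoys with the same class information. Put

$$J=\lfloor\tfrac12\ln K\rfloor,\quad\Lambda=201C_0,\quad G=\Lambda J,\quad\pi=J/n,\quad\varphi=G/n,\quad\theta=1/(\Lambda\sqrt J).$$

Assume that $n\ge G^2$ and that $K$ is large.

**The laws.** A latent variable $H$ takes the values $0,1,*$ with probabilities $\frac34-\pi,\frac14,\pi$. Under hypothesis $j\in\{0,1\}$, let

$$\Pr(Y=1\mid H=1)=\frac34-\frac{j\theta}4,\qquad\Pr(Y=1\mid H=*)=\frac34+\frac j{8\sqrt J},$$

and choose $\Pr(Y=1\mid H=0)$ so that $p=1/2$. Let $X\in\{-1,1\}$, $f(X)=RX$ and

$$\mathrm E[X\mid Y,H]=\tfrac12(1-\theta)^{1-j}\,(Y-\tfrac12).$$

Given $(H,Y)$, the auxiliary labels are independent of one another and of $X$. They are of two types.

- A *decoy* equals one with probability $0,\varphi,\frac12$ when $H=0,1,*$, respectively.
- A *clean* label is zero unless $H=1$. When $H=1$, it equals one with probability $\varphi/(1-j\theta/3)$ if $Y=1$, and $\varphi/(1+j\theta)$ if $Y=0$.

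A clean label has $q_k=\varphi/4$ and $w_k=3/4$. A decoy also has $w_k=3/4$, because $\frac\varphi4\cdot\frac\theta4=\frac\pi2\cdot\frac1{8\sqrt J}$.

Form $G$ disjoint blocks of $\lfloor K/G\rfloor$ classes. One class in each block is clean, and all other classes are decoys. The family consists of all such placements, for both values of $j$.

**The transfer cost.** Give weight $16/(G\varphi)$ to each clean class. Then $c^\top a=1$ and $\|a\|_1=16n/G$. The average of the clean labels has second moment at most $4\varphi^2+\varphi/G\le5/n$, so $\sigma(a)\le51\sqrt n/G$. Hence $V(u)\le67un/G$ for all $u\ge n^{-1/2}$. For large $K$ we have $L\le3J$, and therefore

$$sV(s)\le1/C_0,\qquad tV(t)\le67\,\ell\,\theta/\sqrt J.\tag{10}$$

**The clean classes are hidden.** Fix $j$ and draw the placement uniformly at random. Given the $n$ triples $(H_i,Y_i,X_i)$, let $W$ be the likelihood ratio of the $n$ labels of a clean class with respect to those of a decoy. Under the decoy law, the conditional second moment of $W$ is a product over the examples. The factor is $1$ if $H_i=0$, at most $1+2\varphi\theta^2$ if $H_i=1$, and $2$ if $H_i=*$. Thus

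$$\mathrm EW^2\le(1+\pi+\varphi\theta^2/2)^n\le e^{J+1}.$$

The likelihood ratio of one block is an average of $\lfloor K/G\rfloor$ conditionally independent copies of $W$, each with mean one. The blocks are conditionally independent too. By the Cauchy–Schwarz and triangle inequalities, the total variation distance from the sample containing only decoys is at most

$$G\sqrt{e^{J+1}/\lfloor K/G\rfloor}.$$

Since $e^J\le\sqrt K$, this is at most $1/8$ for large $K$.

**Decoys do not reveal $j$.** A sample containing only decoys is generated from the pairs $(X_i,H_i)$ by a random map that does not depend on $j$. The law of $H$ does not depend on $j$ either.

The two values of $\mathrm E[X\mid H]$ agree at $H=1$. At $H=*$ they differ by $\theta/8+1/(16\sqrt J)\le1/(8\sqrt J)$. Because $\mathrm EX=0$, at $H=0$ they differ by $\pi/(3/4-\pi)$ times that amount. All these means lie in $[-1/4,1/4]$. The $\chi^2$ divergence for one pair is therefore at most

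$$\frac{16}{15}\Big(\pi+\frac{\pi^2}{3/4-\pi}\Big)\frac1{64J}\le\frac1{40n}.$$

The Kullback–Leibler divergence of the two samples is thus at most $1/40$. By Pinsker's inequality [18], their total variation distance is less than $1/8$.

Combining the last two steps, the mixtures for $j=0$ and $j=1$ are within total variation distance $3/8$. Every test for $j$ therefore errs with probability at least $5/16$ under some member of the family. The two values of $U$ are at distance $R\theta/(2\sqrt2)$. Hence every estimator has error at least $R\theta/6$ with probability at least $5/16$ under some member. Together with (10) and $\ell=\ln60$, this proves the theorem. □
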